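# CONTINUOUS REPRESENTATION OF A PARAMETRIC POLYTOPE: EXPONENTIAL BOUNDS WITH APPLICATION TO LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a polytope in $R^n$, $n\ge2$, defined by $p$ linear inequalities, and suppose that the entries and the vertex set depend continuously on one real parameter. We prove that the polytope is the convex hull of $(n+1)n^{p-n-1}$ continuous functions, and of $n^{p-n}+1$ such functions under Slater's condition. Neither number can be lowered, even locally and for $C^\infty$ entries. With $d$ parameters the lower bounds persist, and the upper bounds hold up to a factor $1+d/(n-1)$. Under the same continuity assumptions, we also find the worst-case number of continuous branches needed to solve a one-parameter linear problem whose objective is never constant on the feasible set.

## 1. INTRODUCTION

Let $M$ be a polytope in $R^n$, given as the solution set of a system

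$$g_i(x):=\langle a_i,x\rangle+\alpha_i\ge0,\qquad i=1,\dots,p, \tag{1}$$

where $n\ge2$ and $p\ge n+1$. Let the entries $a_i,\alpha_i$ depend on a parameter $\omega$ in an open set $\Omega\subseteq R^d$. A *representation* of $M$ on $U\subseteq\Omega$, of *length* $m$, is a list of continuous functions $v_1,\dots,v_m:U\to R^n$ such that

$$M(\omega)=\operatorname{conv}\{v_1(\omega),\dots,v_m(\omega)\},\qquad\omega\in U.$$

Luc [8] proved that, for entries of class $C^r$, the vertices form a representation of class $C^r$ near each point of an open dense set. For fixed $n$ its length is $O(p^{\lfloor n/2\rfloor})$, by the upper bound theorem [10]. Can this result be extended to the remaining parameters? If the vertex set is discontinuous, a representation need not exist (see the end of Section 2). We therefore make the following hypothesis.

**(H)** *The entries are continuous, every $M(\omega)$ is nonempty and bounded, and its vertex set $V(\omega)$ is continuous in $\omega$ for the Hausdorff distance.*

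Continuity of $V$ is necessary if the representing points are to be vertices, as they are in [8]. It allows vertices to merge and to split. Does (H) guarantee a representation on all of $\Omega$, and how long must it be?

The selection theorem of Luc and Dien [9] and the extensions of [8] to multiobjective problems [13] and semiclosed polyhedra [5] work on suitably chosen open subsets, so they do not reach these questions. The general parametrization theorems (see [1]) apply at every parameter, but use infinitely many controls. When the $a_i$ are constant, projecting the basic solutions onto $M(\omega)$ gives a representation of length at most $\binom pn$. Murty's exponential lower bound for parametric linear programming [12] counts bases, and so requires $n$ to grow. In topology, Gonçalves, Skiba and Staecker [6] show that a continuous map with at most three values need not come from a continuous unordered tuple of points. We know of no earlier estimate for the length of a representation under (H).

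We show here that a representation always exists under (H), but that its length may have to be exponential in $p$, already in the plane. Put

$$N_1=(n+1)\,n^{p-n-1},\qquad N_2=n^{p-n}+1,\qquad N_3=n^{p-n}.$$

For $d=1$, the worst-case length under (H) is exactly $N_1$. It is exactly $N_2$ if Slater's condition also holds, that is, if for every $\omega$ some point satisfies all of (1) strictly. Thus a family of polygons with at most $p$ sides may need $2^{p-2}+1$ representing functions. For $d\ge2$ we determine the worst case only within a factor $1+d/(n-1)$.

Section 2 contains the upper bounds. Section 3 gives systems with $C^\infty$ entries which need $N_1$, respectively $N_2$, functions near every point of a prescribed closed nowhere dense set. Section 4 obtains the lower bound $N_1$ with polynomial entries in fewer than $p^2/2$ parameters. Section 5 treats optimal solutions of linear problems, where $N_3$ appears.

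## 2. A GLOBAL REPRESENTATION RESULT

We use the maximum norm, and $B(x,\varepsilon)$ is the closed cube with center $x$ and radius $\varepsilon$. The set of indices active at $v\in M(\omega)$ is $I(\omega,v)$. For a positive integer $L$ put

$$\kappa_1(L)=L,\qquad \kappa_d(L)=\Big\lfloor L+\frac{d(L-1)}{n-1}\Big\rfloor\quad(d\ge2).$$

The first lemma is a polyhedral analogue of Kraft's inequality for prefix codes [7].

**Lemma 2.1.** *Let $P\subseteq R^n$ be the solution set of $q$ linear inequalities. For a vertex $v$, let $h(v)$ be the number of them which are strict at $v$.*

(i) *If $Q$ is a set of vertices and $\operatorname{conv}Q\ne P$, then $\sum_{v\in Q}n^{-h(v)}\le1$.*

(ii) *If $P$ is bounded, the sum over all vertices is at most $1+1/n$.*

(iii) *If moreover Slater's condition holds, this sum is at most $1+n^{n-q}$.*

*Proof.* A vertex is determined by its active inequalities. Hence $h\ge1$ whenever $P$ has at least two vertices.

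Suppose that $J$ is a set of at most $n$ inequalities such that, at each $v\in Q$, at least one of them is strict. For $i\in J$, let $P_i\supseteq P$ be obtained by deleting inequality $i$, and let $Q_i$ consist of the points of $Q$ where it is strict. These points are vertices of $P_i$, with $h$ lowered by one, and

$$\sum_{v\in Q}n^{-h(v)}\le\frac1n\sum_{i\in J}\ \sum_{v\in Q_i}n^{-(h(v)-1)}. \tag{2}$$

(i) We use induction on $q$. The case $|Q|\le1$, which includes $q\le n$, is trivial. Otherwise some edge of $P$ contains exactly one point $v$ of $Q$. Indeed, if $Q$ omits a vertex, this follows from the connectedness of the graph of $P$. If it omits none, then $P$ is unbounded and has an unbounded edge.

Let $J$ consist of $n-1$ inequalities whose equations define the line through this edge, together with one inequality which is strict at $v$. Then (2) holds. Since $\operatorname{conv}Q_i\subseteq\operatorname{conv}Q\subsetneq P_i$, each inner sum is at most $1$ by induction.

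(ii) This is clear if $P$ is a point. Otherwise apply (i) to all vertices but one. The remaining term is at most $1/n$.

(iii) Now $P$ has dimension $n$. Choose one inequality for each facet. If $P$ is a simplex, write $h(v)=1+k(v)$. Each of the other $q-n-1$ inequalities is strict at some vertex, so $\sum_vk(v)\ge q-n-1$. Repeated use of $n^{-a}+n^{-b}\le1+n^{-a-b}$, valid for $a,b\ge0$, gives $\sum_vn^{-k(v)}\le n+n^{n+1-q}$, as required.

If $P$ is not a simplex, discard the other inequalities, which can only increase the sum. Some facet misses at least two vertices. Otherwise, taking $n$ facets whose intersection is a single vertex, we would find at most $n+1$ vertices in all. The vertices outside a facet induce a connected graph, since each is joined by an increasing path to the face where the corresponding $g_i$ is maximal. Hence some edge is disjoint from some facet.

Let $J$ consist of the inequality of this facet and $n-1$ inequalities defining the line through this edge. Then (2) holds with $Q$ the set of all vertices. As $\operatorname{conv}Q_i$ misses facet $i$, part (i) bounds each inner sum by $1$. So the whole sum is at most $1$. $\square$

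A space is *$k$-connected* if it is nonempty and every map into it from a sphere of dimension at most $k$ is null-homotopic. In particular, $(-1)$-connected means nonempty.

**Lemma 2.2.** *Let $Y$ be a complete metric space, and let $\Phi(\omega)\subseteq Y$ be closed and $(d-1)$-connected for each $\omega\in\Omega$. Assume that, for each $\omega_0$, every $y\in\Phi(\omega_0)$ has arbitrarily small neighborhoods $G$ such that $\Phi(\omega)\cap G$ is $(d-1)$-connected for all $\omega$ near $\omega_0$. Then $\Phi$ has a continuous selection.*

*Proof.* Michael's theorem [11, Theorem 1.2] concerns a lower semicontinuous map from a paracompact space of dimension at most $d$ to the closed $(d-1)$-connected subsets of a complete metric space. It gives a continuous selection under the following condition: each neighborhood $W$ of a point of the union of the values contains a neighborhood $W'$ such that, for every value $S$, all spheres of dimension less than $d$ in $S\cap W'$ contract in $S\cap W$.

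Apply this to $\omega\mapsto\{\omega\}\times\Phi(\omega)\subseteq R^d\times Y$. Our assumption gives lower semicontinuity. It also gives the last condition, with $W'=U\times G$ for a small neighborhood $U$ of $\omega_0$. $\square$

Let $B$ be a closed cube or $R^n$. Let $w$ be a finitely supported function on $B$ with nonnegative integer values and sum $|w|$. Denote by $T_m(B,w)$ the set of tuples in $B^m$ in which every point $z$ occurs at least $w(z)$ times. For weights $0$ and $1$, the next lemma is essentially the known connectivity of complexes of homomorphisms between complete graphs [2].

**Lemma 2.3.** *If $k\ge0$ and $m\ge|w|+k$, then $T_m(B,w)$ is $(k-1)$-connected. If $m\ge|w|$ and the support of $w$ has at most one point, it is contractible.*

*Proof.* In the second case the set is star-shaped. For the first assertion we use induction on $m$, and may assume $k\ge1$ and $w\ne0$. For $z$ in the support of $w$ put

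$$A=T_{m-1}(B,w)\times B,\qquad A_z=A\cup\big(T_{m-1}(B,w-1_z)\times\{z\}\big),$$

where $1_z$ is the indicator function of $\{z\}$. The sets $A_z$ cover $T_m(B,w)$, and any two of them meet in $A$. By induction, $A$ is $(k-2)$-connected. Sliding the last coordinate to $z$ is a deformation retraction of $A_z$ onto $T_{m-1}(B,w-1_z)\times\{z\}$, which is $(k-1)$-connected.

All these sets are finite unions of convex polyhedra. The union of two $(k-1)$-connected complexes with $(k-2)$-connected intersection is $(k-1)$-connected [3, Lemma 10.3]. Adding the sets $A_z$ one at a time proves the lemma. $\square$

Say that a finite, possibly empty, list of positive integers *fits into* $L$ if its sum is at most $L$ and, in case it has two or more terms, each term is at most $L/n$.

**Lemma 2.4.** *Let $Z(\omega)\subset R^n$, $\omega\in\Omega$, be finite sets whose points carry positive integer weights $w_\omega(z)$. Assume that:*

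(a) *the weights of each $Z(\omega)$ fit into $L$;*

(b) *for each $\omega_0$ and each sufficiently small $\varepsilon>0$, if $\omega$ is near $\omega_0$, then the cubes $B(z,\varepsilon)$, $z\in Z(\omega_0)$, cover $Z(\omega)$, and the weights of $Z(\omega)\cap B(z,\varepsilon)$ fit into $w_{\omega_0}(z)$.*

*Then there are $m=\kappa_d(L)$ continuous functions $u_j:\Omega\to R^n$ such that $Z(\omega)\subseteq\{u_1(\omega),\dots,u_m(\omega)\}$ for all $\omega$.*

*Proof.* Extend all weights by zero. First let $d=1$. Let $Y$ be the space of unordered $L$-tuples in $R^n$, with the complete metric $\min_\pi\max_j\|x_j-y_{\pi(j)}\|$, where $\pi$ ranges over permutations. Let $\Phi(\omega)$ be the image of $T_L(R^n,w_\omega)$ in $Y$. Its elements consist of the prescribed points and $L-|w_\omega|$ arbitrary ones, so it is closed and path connected.

Let $y\in\Phi(\omega_0)$ have distinct points $x$ with multiplicities $m_x$, and take $\varepsilon$ so small that the cubes $B(x,\varepsilon)$ are disjoint. The tuples with exactly $m_x$ entries in each $B(x,\varepsilon)$ form a neighborhood $G$ of $y$. By (b), for $\omega$ near $\omega_0$, an element of $\Phi(\omega)\cap G$ consists of the prescribed points and a fixed nonnegative number of arbitrary points in each cube. This set is therefore nonempty and path connected. Lemma 2.2 gives a continuous selection of $\Phi$.

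A path in the orbit space of a finite group action lifts to a path [4, Theorem II.6.2]. In each component of $\Omega$, lift the selection over consecutive compact intervals, and permute the entries so that the lifts agree at the endpoints. This gives $u_1,\dots,u_L$.

Now let $d\ge2$, and put $F(t)=t+d(t-1)/(n-1)$. If $k\ge2$ numbers $w_1,\dots,w_k$ fit into $L'$, then

$$F(w_1)+\dots+F(w_k)\le F(L')-d. \tag{3}$$

Indeed, for $k\ge n$ the left side equals $F(\sum w_i)-(k-1)d/(n-1)$. For $k<n$ it is at most $nF(L'/n)=F(L')-d$. Inequality (3) remains true when each value of $F$ is rounded down.

Put $W_\omega=\lfloor F(w_\omega)\rfloor$ on $Z(\omega)$ and $W_\omega=0$ elsewhere. Let $m=\lfloor F(L)\rfloor$ and $\Phi(\omega)=T_m(R^n,W_\omega)$. This closed set is $(d-1)$-connected by (a), (3) and Lemma 2.3. For $y\in\Phi(\omega_0)$, define $x,m_x,\varepsilon$ as before and let $G=\prod_jB(y_j,\varepsilon)$. For $\omega$ near $\omega_0$, after reordering coordinates,

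$$\Phi(\omega)\cap G=\prod_xT_{m_x}\big(B(x,\varepsilon),\,W_\omega|_{B(x,\varepsilon)}\big).$$

Since $m_x\ge W_{\omega_0}(x)$, every factor is $(d-1)$-connected by (b), (3) and Lemma 2.3. Lemma 2.2 again applies. $\square$

We can now prove the upper bounds.

**Proposition 2.1.** *Under* (H), *$M$ has a representation on $\Omega$ of length $\kappa_d(N_1)$. If Slater's condition also holds, it has one of length $\kappa_d(N_2)$.*

*Proof.* Let $L=N_1$ or $L=N_2$, respectively. We apply Lemma 2.4 to $Z=V$ with

$$w_\omega(v)=n^{|I(\omega,v)|-n}, \tag{4}$$

except that $w_\omega(v)=L$ when $M(\omega)=\{v\}$. If $M(\omega)$ is not a point, then $w_\omega(v)=n^{p-n}n^{-h(v)}$ with $h(v)\ge1$. Condition (a) thus follows from Lemma 2.1(ii) and (iii).

If $M(\omega_0)$ is a point, (b) follows from (a) and (H). Otherwise take $\varepsilon$ so small that the cubes $B(z,\varepsilon)$, $z\in V(\omega_0)$, are disjoint, and the inequalities which are strict at $z$ are strict on its cube. For $\omega$ near $\omega_0$ they remain strict there. By (H), the cubes then cover $V(\omega)$, and each of them meets it.

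Fix $z$ and such an $\omega$. Let $P$ be defined by $g_i(\omega,x)\ge0$, $i\in I(\omega_0,z)$, and let $Q=V(\omega)\cap B(z,\varepsilon)$. The points of $Q$ are vertices of $P$. Since $P\supseteq M(\omega)$ contains points of another cube, $\operatorname{conv}Q\ne P$. With $h$ computed in $P$, we have $w_\omega(v)=w_{\omega_0}(z)n^{-h(v)}$ for $v\in Q$, and $h\ge1$ if $|Q|\ge2$. Lemma 2.1(i) gives (b).

Let $u_j$ be the functions provided by Lemma 2.4, and let $v_j(\omega)$ be the Euclidean projection of $u_j(\omega)$ onto $M(\omega)$. These functions are continuous, because $M=\operatorname{conv}V$ is Hausdorff continuous. Their values lie in $M(\omega)$ and include all its vertices. $\square$

Two planar examples, with $\Omega=(-1,1)$, explain the form of the proposition. Both have $C^\infty$ entries and satisfy Slater's condition.

First, continuity of $V$ cannot be omitted. Add to $x_1\ge0$, $x_2\ge0$, $x_1+x_2\le1$ the inequality

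$$x_2+e^{-1/\omega^2}(x_1-\xi(\omega))\ge0,\qquad \xi(\omega)=\tfrac14\big(2+\sin(1/\omega)\big),$$

read as $x_2\ge0$ at $\omega=0$. The vertex $(\xi(\omega),0)$ has infinitely many cluster points as $\omega\to0$, so there is no representation near $0$.

Second, differentiability cannot be added to the conclusion. The system $x_1\ge\omega$, $x_1\ge-\omega$, $x_2\ge0$, $x_1+x_2\le1$ satisfies (H), but no selection passing through the vertex $(0,0)$ at $\omega=0$ is differentiable there.

## 3. A LOWER BOUND FOR SMOOTH ENTRIES

A redundant inequality can cut off different vertices along different sequences of parameters tending to the same point. A continuous representation must be prepared for all these cuts at once. We shall nest this situation $p-n-1$ times. For use in Section 5, we carry an objective $c:\Omega\to R^n$ through the construction.

An *optimal list* on $U$ is a finite list of continuous functions $U\to R^n$ such that, for every $\omega\in U$, one of their values is a minimizer of $\langle c(\omega),\cdot\rangle$ on $M(\omega)$. Every representation is an optimal list.

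Let $\mu(\omega,x)$ be the least number of members taking the value $x$ at $\omega$, over all optimal lists on neighborhoods of $\omega$. Define $\nu(\omega,x)$ in the same way with representations. The minimum over an empty family is $\infty$. Both numbers depend only on the data near $\omega$. We have $\nu\ge\mu$, and $\nu\ge1$ at every vertex.

**Lemma 3.1.** *Let $\omega_l\to\omega$, and let $Q_l$ be nonempty finite sets with $\max_{x'\in Q_l}\|x'-x\|\to0$. Then*

$$\mu(\omega,x)\ge\limsup_{l\to\infty}\sum_{x'\in Q_l}\mu(\omega_l,x').$$

*The same holds for $\nu$.*

*Proof.* Fix a list on a neighborhood of $\omega$. For large $l$, at least $\sum_{x'\in Q_l}\mu(\omega_l,x')$ of its members take a value in $Q_l$ at $\omega_l$. By continuity, for large $l$ all these members take the value $x$ at $\omega$. The argument for $\nu$ is identical. $\square$

A *configuration* consists of a system (1) with nonempty bounded solution sets, an objective $c$, and functions $v_1,\dots,v_m$, all of class $C^\infty$ on $\Omega$, such that

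$$V(\omega)=\{v_1(\omega),\dots,v_m(\omega)\}\qquad\text{for all }\omega.$$

Repetitions are allowed. Every configuration satisfies (H).

A *corner of order $t\ge0$* over a nonempty open set $O\subseteq\Omega$ is a function $z:O\to R^n$ with the following properties. All index sets involved, and the constant $\gamma\in\{0,1\}$, are independent of $\omega\in O$.

* Exactly $n^t$ of the points $v_j(\omega)$ equal $z(\omega)$.
* Exactly $n+t$ of the functions $g_i(\omega,\cdot)$ vanish at $z(\omega)$. Of these, $n$ have linearly independent gradients and are denoted by $y_1,\dots,y_n$. The other $t$, called *spare*, all equal $\gamma y_1$.
* $c=\gamma\nabla_xy_1$ on $O$.

**Lemma 3.2.** *Let $z$ be a corner of order $t$ over $O$, let $r\ge0$ be an integer, and let $\eta>0$. By a change with compact support in $O$ and $C^r$ norm less than $\eta$, one can obtain a configuration for which*

$$\sum_{x\in Q}\mu(\omega^*,x)\ge n^t$$

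*for some $\omega^*\in O$ and some finite set $Q\subset B(z(\omega^*),\eta)$. The number of vertices of each $M(\omega)$ grows by at most $t(n-1)$.*

*Proof.* We use induction on $t$. Choose $\omega^*\in O$ and a $C^\infty$ function $\phi\ge0$ with compact support in $O$ and $\phi(\omega^*)>0$. For a small $\theta>0$, put $\varepsilon=\theta\phi$ and

$$f=\gamma y_1+\varepsilon\,(y_1+\dots+y_n-\varepsilon).$$

Replace $c$ by $\nabla_xf$ on $O$. If $t=0$, make no other change. Then $z(\omega^*)$ is the unique minimizer at $\omega^*$, and $Q=\{z(\omega^*)\}$ will do.

Let $t\ge1$, and replace every spare function by $f$. Use $y_1,\dots,y_n$ as affine coordinates with origin $z$. Let $z_k$ be the point on the $k$-th axis with $y_k=\varepsilon$, except that $y_1(z_1)=\varepsilon^2/(1+\varepsilon)$ if $\gamma=1$. The functions $z_k$ are smooth, satisfy $f(z_k)=0$, and equal $z$ where $\phi=0$. Divide the $n^t$ functions $v_j$ equal to $z$ into $n$ groups of equal size, and replace those of the $k$-th group by $z_k$ on $O$. For small $\theta$ these changes have $C^r$ norm less than $\eta/2$.

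We check that the result is a configuration. By compactness, there is $\rho>0$ such that, for $\omega\in\operatorname{supp}\phi$, the inequalities which are strict at $z$ are strict on the simplex $\{y\ge0,\ \sum y_k\le\rho\}$. Take $\theta$ so that $\varepsilon<\rho$. The spare inequalities were redundant, so the new polytope is $M\cap\{f\ge0\}$. Where $\phi>0$, the set $M\cap\{f\le0\}$ is the simplex with vertices $z,z_1,\dots,z_n$, and it contains no vertex of $M$ other than $z$. Thus $z$ is replaced by $n$ distinct vertices $z_k$, and the other vertices are unchanged.

Each $z_k$ is a corner of order $t-1$ over $O'=\{\phi>0\}$. Indeed, the functions vanishing at $z_k$ are the $y_i$ with $i\ne k$ and the $t$ copies of $f$. One copy serves as the new $y_1$, the others are spare, and the new $\gamma$ is $1$.

Choose pairwise disjoint open balls $O_1,O_2,\dots$ which lie in a compact subset of $O'$ and converge to $\omega^*$. Over $O_l$, apply the induction hypothesis to the corner $z_k$ with $k\equiv l\pmod n$, using $r+l$ and $2^{-l-1}\eta$ in place of $r$ and $\eta$. The sum of these changes converges with all derivatives and has $C^r$ norm at most $\eta/2$. Their supports are disjoint, so the result is a configuration, which agrees on $O_l$ with the one obtained from the $l$-th change alone.

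Lemma 3.1, applied along $l\equiv k\pmod n$, gives $\mu(\omega^*,z_k(\omega^*))\ge n^{t-1}$ for each $k$. Take $Q=\{z_1(\omega^*),\dots,z_n(\omega^*)\}$. At each parameter at most $(n-1)+(t-1)(n-1)$ vertices have been added. $\square$

The following is the main lower bound. For $d=1$ it matches Proposition 2.1 exactly.

**Proposition 3.1.** *Let $K\subset\Omega$ be nonempty, relatively closed and nowhere dense, and let $N$ be $N_1$ or $N_2$. There is a system* (1) *with $C^\infty$ entries, satisfying* (H), *such that:*

(i) *every $M(\omega)$ has fewer than $np$ vertices;*

(ii) *$M$ has a $C^\infty$ representation of length $N$ on $\Omega$;*

(iii) *every continuous representation on a neighborhood of a point of $K$ has length at least $N$.*

*In the case of $N_2$, Slater's condition holds and no $a_i(\omega)$ vanishes.*

*Proof.* Put $s=p-n-1$. Start with a fixed simplex with vertices $e_0,\dots,e_n$, defined by its barycentric coordinates $b_0,\dots,b_n\ge0$.

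For $N_1$, let the remaining $s$ functions $g_i$ and the objective be zero, and list each vertex $n^s$ times. All $n+1$ vertices are corners of order $s$ with $\gamma=0$.

For $N_2$, let the remaining functions equal $b_0$, and let $c=\nabla b_0$. List $e_0$ once and every other vertex $n^s$ times. Then $e_1,\dots,e_n$ are corners of order $s$ with $\gamma=1$.

In both cases the list has length $N$. Take a sequence $(\sigma_l,z_l)$ in which every pair formed by a point of a countable dense subset of $K$ and one of these corners occurs infinitely often. Choose successively open balls $O_l$, with pairwise disjoint closures in $\Omega\setminus K$, such that $O_l$ lies within distance $1/l$ of $\sigma_l$. This is possible because $K$ is closed and nowhere dense, and $\sigma_l$ lies outside the earlier closed balls.

Apply Lemma 3.2 to $z_l$ over $O_l$, with $r=l$ and $\eta=2^{-l}\eta_0$, where $\eta_0>0$. As before, the sum of the changes yields a configuration, which proves (ii). It has at most $n+1+s(n-1)<np$ vertices at each parameter, which proves (i).

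For each initial corner $z$, Lemma 3.1 gives

$$\mu(\sigma,z)\ge n^s, \tag{5}$$

first for $\sigma$ in the dense subset and then, by a second application, for all $\sigma\in K$. The data are unchanged on $K$, so also $\nu(\sigma,e_0)\ge1$. Summing over the vertices of the simplex proves (iii).

In the case of $N_2$, take $\eta_0$ small. Then all inequalities remain strict at the barycenter, and neither $c$ nor any $a_i$ vanishes. $\square$

The set $K$ can be chosen so that $\Omega\setminus K$ has arbitrarily small Lebesgue measure. The short representations of [8] may therefore be available only on a set of small measure.

## 4. A LOWER BOUND FOR POLYNOMIAL ENTRIES

The preceding construction uses flat functions. With more parameters they can be avoided.

**Proposition 4.1.** *Let $p\ge n+2$, $d=(n+1)+(n+2)+\dots+(p-1)$ and $\Omega=(-1,1)^d$. There is a system* (1) *with polynomial entries, satisfying* (H), *such that every representation near $0$ has length at least $N_1$.*

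*Proof.* For $q=n+1,\dots,p$ we construct a polynomial system of $q$ inequalities on a cube $\Omega_q$, with solution sets $M_q$ and vertex sets $V_q$. Let $D_q$ be the product of all $n\times n$ minors of the matrix with rows $a_i$ and all $(n+1)\times(n+1)$ minors of the matrix with rows $(a_i,\alpha_i)$. We shall maintain (H) and $D_q\not\equiv0$. To start, $\Omega_{n+1}$ is a point and $M_{n+1}$ is a simplex.

Suppose $M_q$ is constructed. Where $D_q\ne0$, each set $J$ of $n$ indices determines a point $x_J$ by the equations $g_i=0$, $i\in J$. There is a constant $\Lambda>0$ such that, at all these parameters,

$$|D_q|\,\|x-x_J\|\le\Lambda\max_{i\in J}|g_i(x)|,\qquad \|x_J-x_{J'}\|\ge|D_q|/\Lambda\quad(J\ne J'). \tag{6}$$

Indeed, the entries are bounded, so each minor is at least a fixed positive multiple of $|D_q|$ in absolute value. The first estimate then follows from Cramer's rule. For the second, take $i\in J'\setminus J$. The number $\langle a_i,x_J-x_{J'}\rangle=g_i(x_J)$ is, up to sign, the quotient of a minor of order $n+1$ by one of order $n$. This also shows that exactly $n$ inequalities are active at each vertex, so each vertex has $n$ neighbors.

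Let $\Omega_{q+1}=\Omega_q\times(-1,1)^q$, with points $(\omega,\tau)$, and put

$$g_{q+1}=\sum_{i=1}^q\tau_i^2g_i-\varepsilon,\qquad \varepsilon=\frac{D_q(\omega)^2}{4\Lambda^2}\binom qn^{-1}\sum_{|J|=n}\ \prod_{i\in J}\tau_i^4 .$$

Consider a minor containing the new row, and choose an old row $i$ which it does not contain. If $\tau_i$ is the only nonzero coordinate of $\tau$, then $\varepsilon=0$, and the minor is $\pm\tau_i^2$ times an old minor. Hence $D_{q+1}\not\equiv0$.

Next we verify (H). Let $\theta(\tau)$ be the $n$-th largest of the numbers $|\tau_i|$, and put $\delta=\theta^2|D_q|/(2\Lambda)$. The function $\delta$ is continuous and vanishes exactly where $\varepsilon$ does. At those points the new inequality is redundant.

Where $\varepsilon>0$, let $E=M_q\cap\{g_{q+1}\le0\}$, and let $J$ index the $n$ largest $|\tau_i|$. For $x\in E$ and $i\in J$,

$$0\le g_i(x)\le\varepsilon/\theta^2\le\theta^2D_q^2/(4\Lambda^2).$$

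By (6), $E$ has diameter at most $\delta$ and contains at most one vertex of $M_q$. In particular, $M_{q+1}$ is nonempty. Outside $E$ the two polytopes have the same vertices, and if $E$ is nonempty it contains a vertex of each. Thus the Hausdorff distance between $V_{q+1}$ and $V_q$ is everywhere at most $\delta$. It follows that $V_{q+1}$ is continuous at the points where $\varepsilon=0$.

Near a point where $\varepsilon>0$, the vertices of $M_q$ are continuous functions with a fixed adjacency graph. The function $g_{q+1}$ is positive at all of them except possibly one, say $z$. Put $\beta=\max\{0,-g_{q+1}(z)\}$. Then $V_{q+1}$ consists of the vertices other than $z$ and the points

$$z+\frac{\beta}{\beta+g_{q+1}(u)}\,(u-z),\qquad u\text{ adjacent to }z. \tag{7}$$

These vary continuously, and (H) is proved.

Let $M=M_p$, and note that $M(\omega,0)=M_q(\omega)$ for $\omega\in\Omega_q$. We show by downward induction on $q$ that

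$$\nu((\omega,0),v)\ge n^{p-q}\qquad\text{if }D_q(\omega)\ne0\text{ and }v\in V_q(\omega).$$

This is clear for $q=p$. For $q<p$, write $v=x_J$. Take $\tau_i=1/l$ for $i\in J$ and $\tau_i=0$ otherwise, where $l\ge2$. Then $g_{q+1}(v)=-\varepsilon<0$. Hence (7) gives $n$ distinct vertices of $M_{q+1}$ within distance $\delta$ of $v$, and $\delta\to0$ as $l\to\infty$.

These vertices persist under small perturbations of $(\omega,\tau)$, and the set $\{D_{q+1}\ne0\}$ is dense. We thus obtain parameters tending to $(\omega,0)$ at which the induction hypothesis applies to $n$ distinct vertices tending to $v$. Lemma 3.1 gives the bound $n\cdot n^{p-q-1}$.

Finally, take $q=n+1$ and sum over the vertices of the simplex. $\square$

## 5. PARAMETRIC LINEAR PROBLEM

Consider the problem

$$\min\ \langle c(\omega),x\rangle\qquad\text{subject to }x\in M(\omega),$$

with $c$ continuous, optimal value $\varphi(\omega)$ and solution set $S(\omega)$. By [8] and [9], a single continuous function solves it near each point of an open dense set. The next result counts the functions needed at all parameters.

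**Proposition 5.1.** (i) *Assume* (H) *and that $S(\omega)\ne M(\omega)$ for every $\omega$. Then there are $\kappa_d(N_3)$ continuous selections of $M$ on $\Omega$ whose values at each $\omega$ include all optimal vertices.*

(ii) *For every $K$ as in Proposition 3.1, there is a problem with $C^\infty$ data, satisfying these assumptions and Slater's condition, for which every optimal list near a point of $K$ has at least $N_3$ members.*

*Proof.* (i) Let $Z(\omega)=V(\omega)\cap S(\omega)$, with the weights (4). Since $\operatorname{conv}Z(\omega)\ne M(\omega)$, Lemma 2.1(i) shows that these weights fit into $N_3$. By (H) and the continuity of $c$, a small cube around a nonoptimal vertex of $M(\omega_0)$ contains no optimal vertex for $\omega$ near $\omega_0$. A sublist of a list which fits into a number also fits into it. Condition (b) of Lemma 2.4 therefore follows from the proof of Proposition 2.1. Apply that lemma and project onto $M(\omega)$.

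(ii) Take the configuration constructed for $N_2$ in Proposition 3.1. Its polytopes have interior points and $c$ never vanishes, so $S(\omega)\ne M(\omega)$. Summing (5) over $e_1,\dots,e_n$ gives $n\cdot n^{p-n-1}=N_3$. $\square$

**Corollary 5.1.** *Let $d=1$. Under the assumptions of Proposition 5.1(i), $\Omega$ is the union of $n^{p-n}$ relatively closed sets on each of which $S$ has a continuous selection. This number cannot be lowered, even for $C^\infty$ data satisfying Slater's condition.*

*Proof.* The function $\varphi$ is continuous by (H). For the selections $v_j$ of Proposition 5.1(i), the sets $\{\omega:\langle c(\omega),v_j(\omega)\rangle=\varphi(\omega)\}$ are therefore closed in $\Omega$, and they cover it. Conversely, continuous selections on $m$ closed sets covering $\Omega$ extend, by Tietze's theorem, to an optimal list with $m$ members. Now apply Proposition 5.1(ii). $\square$

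Closedness is essential here. Without it $\binom pn$ sets suffice, namely the sets on which a given basis is nonsingular and gives an optimal vertex. In the plane, requiring closed pieces thus raises the worst-case count from at most $p(p-1)/2$ to exactly $2^{p-2}$.

We do not know whether $\kappa_d(L)$ can be replaced by $L$ in Propositions 2.1 and 5.1 when $d\ge2$.
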